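\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand\cvp{\stackrel{p}{\longrightarrow}}
\newcommand\cvd{\stackrel{d}{\longrightarrow}}
\newcommand\inn[2]{\langle #1,#2\rangle}
\newcommand\G{\mathcal{G}}
\newcommand\F{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A short proof of a corrected central limit theorem for the RLM test of cross-sectional independence in large panel data models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Huang, Li and Yao (2023) state that their Lagrange multiplier type statistic $RLM$ is asymptotically standard normal in heterogeneous panels whose dimensions $n$ and $T$ grow proportionally. The statement is false as printed, since one regressor shared by all units shifts the limit. This paper gives a short proof of a corrected theorem, which identifies the shift and shows that the stated limit holds if and only if the shift vanishes. We assume independent errors with $6+\epsilon$ bounded standardized moments, weakly exogenous and uniformly well-conditioned regressors, and independence of the units given common exogenous information. For full-rank regressors independent of the errors, four moments suffice and the shift is observable. The proof uses Burkholder's inequality and the martingale central limit theorem, and no Random Matrix Theory.
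\end{abstract}

\noindent{\it Keywords:} Cross-sectional dependence, Large panels, Weak exogeneity, Asymptotic bias, Martingale central limit theorem

\section{Introduction}\label{sec:intro}

Much of the inference carried out on panel data presumes that the errors of different units are independent. The usual check sums the squared correlations of the regression residuals. When the number of units $n$ is comparable to the number of periods $T$, estimating the coefficients moves this sum by an amount of the same order as its standard deviation. A valid test has to account for that movement.

\cite{bp} introduced the test for fixed $n$. \cite{puy} recentered it using exact moments, for normal errors and strictly exogenous regressors. Later work has concentrated on the simultaneous limit scheme
\[
\text{SIM-L:}\quad n,T\to\infty,\qquad c_T=n/T\to c\in(0,\infty).
\]
In this scheme \cite{schott} proved asymptotic normality for Gaussian observations without regressors. The fixed effects model with a common slope was treated by \cite{bfk} for normal errors and by \cite{ly} for non-normal errors. With heterogeneous slopes, \cite{bjy} assumed normal errors and normal regressors. \cite{fjlx} allowed arbitrary nonrandom regressors and a wider range of $(n,T)$, again with normal errors; their martingale proof rests on extensive moment calculations on spheres. \cite{hly}, henceforth HLY, went furthest in the model. Their Theorem 1 asserts a standard normal limit for a statistic $RLM$ under non-normal errors and weakly exogenous regressors. Their argument combines a central limit theorem for linear spectral statistics, a bound on the largest sample correlation, and a seventeen-term expansion of the effect of estimation.

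This paper does two things. First, it corrects that theorem, which cannot be proved as printed. We show that $RLM$ equals an asymptotically standard normal term plus an explicit nonnegative shift, up to a negligible remainder. The conclusion of HLY holds exactly when the shift tends to zero. We keep their limit scheme, their $6+\epsilon$ moments and weak exogeneity. Some of their conditions are stated in the stronger form that their argument uses, and we add that the units are independent given common exogenous information. Remark \ref{rem:compare} lists every difference.

Second, the proof is short and elementary. Each residual vector is turned into a traceless $T\times T$ matrix, so that the statistic becomes a sum of inner products of conditionally independent matrices. Two second-moment bounds on a single such matrix then control estimation and normalization together, and what is left is a martingale. Its treatment follows the scheme of \cite{km} for the squared norm of a high-dimensional random walk. The martingale over units goes back to \cite{schott}, the traceless matrices are those of \cite{bingham}, and we center them as in \cite{hoeffding}. A separation of equal from distinct time indices like ours appears, without regressors, in \cite{hhs}.

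Section \ref{sec:existing} recalls the model and the claim of HLY. Section \ref{sec:test} contains the corrected theorem and the counterexample. Section \ref{sec:dynamic} gives conditions under which the shift vanishes in dynamic panels, and Section \ref{sec:conclusion} concludes. All theorems are proved in the Appendix.

\textbf{Notations.} For vectors or matrices, $\inn{A}{B}=\tr(A'B)$ and $\|A\|=\inn{A}{A}^{1/2}$, so the matrix norm is always the Frobenius norm. For random $A$, $\|A\|_p=(E\|A\|^p)^{1/p}$. The $T\times T$ identity is $I$, and $J$ is the $T\times T$ matrix with all entries $1/T$. The map $A\mapsto A^\circ=A-T^{-1}\tr(A)I$ is the orthogonal projection onto traceless matrices. Distributions may depend on $T$. The constant $C$ may change from line to line, but never depends on $i$, $t$ or $T$.

\section{Existing results for the sum of squared residual correlations}\label{sec:existing}

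The heterogeneous panel data model is
\begin{equation}\label{model}
y_{it}=x_{it}'\beta_i+v_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
where $x_{it}$ has fixed dimension $k$ and first entry one. Put $X_i=(x_{i1},\dots,x_{iT})$ and $v_i=(v_{i1},\dots,v_{iT})'$, and let $P_i$ be the orthogonal projection onto the row space of $X_i$. The least squares residuals and their correlation matrix $\hat R=(\hat\rho_{ij})$ are given by
\[
\hat v_i=(I-P_i)v_i,\qquad \hat\rho_{ij}=\frac{\hat v_i'\hat v_j}{\|\hat v_i\|\,\|\hat v_j\|},
\]
with $0/0=0$. The statistic of HLY is
\begin{equation}\label{rlm}
RLM=\frac{\tr(\hat R^2)-\mu_0}{2c_T},\qquad \mu_0=n+\frac{n^2}{T-1}-c_T=n+\frac{n(n-1)}{T}+c_T^2+o(1).
\end{equation}

Their Theorem 1 claims that $RLM\cvd N(0,1)$ under cross-sectional independence and the SIM-L scheme.\footnote{Everything said here about HLY refers to the arXiv version of February 2023.} It assumes that the errors of each unit are i.i.d.\ with mean zero, that $\sup_{i,t}E|v_{it}|^{6+\epsilon}<\infty$, and that for each $i$
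\begin{equation}\label{printed}
E(v_{it}\mid x_{i1},\dots,x_{it})=0,\qquad T^{-1}X_iX_i'\cvp Q,\qquad \max_{t}T^{-1/2}\|x_{it}\|\cvp0,
\end{equation}
with $Q$ nonrandom and positive definite.

The centering $\mu_0$ ignores the regressors. In contrast, for normal errors and nonrandom regressors of rank $k$, Theorem 1 of \cite{fjlx} gives a standard normal limit when $\mu_0$ is replaced by the exact mean
\begin{equation}\label{exact}
n+\frac{1}{(T-k)^2}\sum_{i\ne j}\tr\{(I-P_i)(I-P_j)\}.
\end{equation}

\section{The RLM test and its asymptotic shift}\label{sec:test}

\subsection{The RLM test}

Let $\G$ be a $\sigma$-field independent of the whole error array. It holds any exogenous information that the units share, and may be trivial. Write
\[
\F_{it}=\sigma(\G,\,x_{i1},\dots,x_{it},\,v_{i1},\dots,v_{i,t-1}).
\]

\begin{assumption}\label{a:siml}
$T\to\infty$ and $c_T=n/T\to c\in(0,\infty)$.
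\end{assumption}

\begin{assumption}\label{a:null}
The errors $v_{it}$ are mutually independent, with mean zero and variance $\sigma_i^2>0$.
\end{assumption}

\begin{assumption}\label{a:moment}
At least one of the following holds.
\begin{enumerate}
\item[(i)] For some $\epsilon>0$, $E|v_{it}/\sigma_i|^{6+\epsilon}\le C$ for all $i,t$.
\item[(ii)] For all $i,t$, $E|v_{it}/\sigma_i|^{4}\le C$ and $v_{it}$ is independent of $\F_{it}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:design}
The regressors meet three conditions.
\begin{enumerate}
\item[(i)] $E(v_{it}\mid\F_{it})=0$ for all $i,t$.
\item[(ii)] For some constant $K$, $P(D_1\cap\dots\cap D_n)\to1$, where
\[
D_i=\{\lambda_{\min}(X_iX_i')\ge T/K,\ \ \tr(X_iX_i')\le KT\}.
\]
\item[(iii)] The pairs $(X_i,v_i)$, $1\le i\le n$, are conditionally independent given $\G$.
\end{enumerate}
\end{assumption}

If only an intercept were fitted, every standardized residual vector would have second-moment matrix $I-J$. The shift measures how far the average second-moment matrix is from that value:
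\begin{equation}\label{delta}
\Sigma=\frac1n\sum_{i=1}^n\sigma_i^{-2}E(\hat v_i\hat v_i'\mid\G),\qquad \delta_T=\|\Sigma-(I-J)\|^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:siml}--\ref{a:design},
\[
RLM=\xi_T+\frac{c_T}{2}\,\delta_T+o_p(1+\delta_T),\qquad\text{where }\xi_T\cvd N(0,1).
\]
Moreover, $RLM\cvd N(0,1)$ if and only if $\delta_T\cvp0$.
\end{theorem}

The proof has two parts. Lemma \ref{lem:clt} is a central limit theorem for a polynomial in the true errors, and Lemma \ref{lem:compare} compares $\tr(\hat R^2)$ with that polynomial.

\begin{remark}\label{rem:compare}
Our assumptions ask more than the printed ones of HLY in four places.
\begin{enumerate}
\item[(a)] The null hypothesis is read as mutual independence, and moments are bounded after standardization. Since $\hat R$ is unchanged when a unit is rescaled, a bound on unstandardized moments would give no uniformity.
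\item[(b)] Assumption \ref{a:design}(i) also conditions on past errors and on $\G$. This is the martingale framework of \cite{lw}, which HLY invoke. Condition (\ref{printed}) alone is too weak: if the $v_{it}$ and $s_i$ are independent symmetric signs and $x_{it}=(1,s_iv_{it})'$, then (\ref{printed}) holds and every residual is zero.
\item[(c)] Assumption \ref{a:design}(ii) is uniform in $i$. It follows from $\max_i\|T^{-1}X_iX_i'-Q\|\cvp0$. HLY use uniform bounds of this kind in proving their Lemma 8(b).
\item[(d)] Assumption \ref{a:design}(iii) is an addition. It allows strictly exogenous regressors to be arbitrarily dependent across units, and it allows feedback from a unit's own past errors. It excludes feedback from the errors of one unit to the regressors of another.
\end{enumerate}
On the other hand, we need neither identical distributions over time, nor a limit for $T^{-1}X_iX_i'$, nor the last condition in (\ref{printed}).
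\end{remark}

\subsection{Strictly exogenous regressors}

Here the shift can be computed from the data, and the design needs no condition beyond its rank.

\begin{theorem}\label{thm:strict}
Let Assumptions \ref{a:siml} and \ref{a:null} hold, with $E|v_{it}/\sigma_i|^4\le C$. Suppose that $(X_1,\dots,X_n)$ is independent of the errors and that each $X_i$ has rank $k$. Then, with $\G=\sigma(X_1,\dots,X_n)$,
\[
\delta_T=\frac1{n^2}\sum_{i,j=1}^n\tr(P_iP_j)-1\in[0,k-1],\qquad RLM-\frac{c_T}{2}\,\delta_T\cvd N(0,1).
\]
\end{theorem}

\subsubsection{Relationship with Theorem 1 of HLY}

Take i.i.d.\ standard normal errors and $x_{it}=(1,f_t)'$. Here $f_t$ is either the seasonal variable $(-1)^t$ or an i.i.d.\ standard normal sequence independent of the errors. All the assumptions of HLY hold, uniformly in $i$, with $Q$ the identity. The $P_i$ coincide and have rank two, so $\delta_T=1$ and
\[
RLM\cvd N(c/2,\,1).
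\]
This contradicts their theorem. The one-sided test of nominal level 5\% has limiting size about 13\% when $c=1$ and about 26\% when $c=2$.

The faulty step is their Lemma 2, according to which replacing errors by residuals changes the trace by $o_p(1)$. Its proof divides by off-diagonal sample covariances without bounding them from below.

\subsubsection{Relationship with the Gaussian results}

We have $\tr\{(I-P_i)(I-P_j)\}=T-2k+\tr(P_iP_j)$ and $(T-2k)/(T-k)^2=T^{-1}+O(T^{-3})$. Hence (\ref{exact}) equals $\mu_0+c_T^2\delta_T+o(1)$. Within the SIM-L scheme, Theorem \ref{thm:strict} therefore extends Theorem 1 of \cite{fjlx} from normal errors to errors with four moments. Their Remark 4 already gives the Gaussian limit for identical designs, and confirms the counterexample independently of our proof.

\section{Dynamic panel data model}\label{sec:dynamic}

The conclusion of HLY is correct for independent units whose regressors have constant mean and fading memory. We express fading memory by the standard notion of near-epoch dependence; see \cite{davidson}.

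\begin{assumption}\label{a:ned}
$\G$ is trivial, and the following hold for each $i$.
\begin{enumerate}
\item[(i)] $Ex_{it}$ does not depend on $t$, and $x_{it}-Ex_{it}=(0,z_{it}')'$ with $\|z_{it}\|_4\le C$.
\item[(ii)] There are independent random elements $(\eta_{it})_{t\in\mathbb Z}$ such that $v_{it}$ is a function of $\eta_{it}$ and $z_{it}$ is a function of $(\eta_{is})_{s<t}$.
\item[(iii)] $\|z_{it}-E(z_{it}\mid\eta_{i,t-1},\dots,\eta_{i,t-m})\|_4\le\nu_m$ for $m\geq1$, where $\nu_m\to0$ and $\nu_m$ does not depend on $i,t,T$.
\end{enumerate}
\end{assumption}

An exogenous shock to $x_{it}$ at date $t$ is allowed, since it can be included in $\eta_{i,t-1}$.

\begin{theorem}\label{thm:dynamic}
Under Assumptions \ref{a:siml}--\ref{a:ned}, $\delta_T\to0$ and $RLM\cvd N(0,1)$.
\end{theorem}

Consider in particular the causal solution of
\[
y_{it}=\alpha_iy_{i,t-1}+x_{it}'\beta_i+v_{it},\qquad t\in\mathbb Z,
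\]
where $|\alpha_i|\le\alpha<1$ and $\beta_i,\sigma_i$ are bounded. Suppose that $x_{it}$ and $v_{it}$ satisfy Assumptions \ref{a:null}, \ref{a:moment} and \ref{a:ned} for all $t\in\mathbb Z$. Then $Ey_{it}$ is constant in $t$, and
\[
y_{i,t-1}-Ey_{i,t-1}=\sum_{l\ge1}\alpha_i^{l-1}\{(0,z_{i,t-l}')\beta_i+v_{i,t-l}\}.
\]
Keep the terms with $l\le m$ and replace each $z_{i,t-l}$ by its approximation in (iii). This gives a function of $\eta_{i,t-1},\dots,\eta_{i,t-2m}$ with $L^4$ error at most $C(\alpha^m+\nu_m)$, and the conditional expectation has at most twice that error. So the enlarged regressor $(x_{it}',y_{i,t-1})'$ satisfies Assumption \ref{a:ned}. Theorem \ref{thm:dynamic} applies whenever it also satisfies Assumption \ref{a:design}.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{a:siml}--\ref{a:design}, a single number $\delta_T$ decides whether $RLM$ is asymptotically standard normal. It vanishes in the limit under Assumption \ref{a:ned}, but not in general. For strictly exogenous regressors, Theorem \ref{thm:strict} provides a feasible correction. We have not treated feedback between units, nor the results of HLY on $\tr(\hat R^4)$ and on the within estimator. Estimating $\delta_T$ when common regressors and lagged dependent variables occur together is a natural next question.

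\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Assumptions \ref{a:siml}--\ref{a:design} are in force in Lemmas \ref{lem:clt}, \ref{lem:compare} and \ref{lem:fit}. Dividing $v_i$ by $\sigma_i$ changes neither $\hat R$ nor $\Sigma$, so we take $\sigma_i=1$. Fix a constant $\kappa\ge\sup Ev_{it}^4$. Let $B_i$ be the matrix $T^{-1}v_iv_i'$ with its diagonal set to zero, and put
\[
U=\sum_{i\ne j}\inn{B_i}{B_j}.
\]
Theorem \ref{thm:main} rests on two lemmas.

\begin{lemma}\label{lem:clt}
$U\cvd N(0,4c^2)$.
\end{lemma}

\begin{lemma}\label{lem:compare}
$\tr(\hat R^2)=n+n(n-1)/T+U+c_T^2(1+\delta_T)+o_p(1+\delta_T)$.
\end{lemma}

We quote two classical results.

\begin{lemma}[\citealp{burkholder}]\label{lem:burk}
There is an absolute constant $C$ such that martingale differences $d_t$ with values in a Hilbert space satisfy $E\|\sum_td_t\|^4\le C\,E(\sum_t\|d_t\|^2)^2$. By Minkowski's inequality, it follows that $\|\sum_td_t\|_4^2\le C\sum_t\|d_t\|_4^2$.
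\end{lemma}

\begin{lemma}[\citealp{billingsley}, Theorem 35.12, in Lyapunov form]\label{lem:mclt}
Let $(d_j)$ be a triangular array of real martingale differences. If the sum of their conditional variances tends in probability to a constant $s^2>0$ and $\sum_jEd_j^4\to0$, then $\sum_jd_j\cvd N(0,s^2)$.
\end{lemma}

For every nonrandom $T\times T$ matrix $M$,
\begin{equation}\label{basic}
\|Mv_i\|_4\le C\|M\|,\quad \|\inn{B_i}{M}\|_4\le \frac{C\|M\|}{T},\quad \|B_i\|_4\le C,\quad E(\|v_i\|^2-T)^2\le\kappa T.
\end{equation}
The first bound is Lemma \ref{lem:burk} for the columns of $M$ multiplied by the $v_{it}$. The second is that lemma applied twice to $T\inn{B_i}{M}=\sum_tv_{it}\sum_{s<t}(M_{st}+M_{ts})v_{is}$. The third is Minkowski's inequality for $\|B_i\|^2=T^{-2}\sum_{s\ne t}v_{is}^2v_{it}^2$. The last is the variance of a sum of independent terms.

In Lemma \ref{lem:fit} and the proof of Lemma \ref{lem:compare}, the symbols $E$, $P$ and $\|\cdot\|_p$ are conditional on $\G$, while $o_p$ and ``with probability tending to one'' are unconditional. Conditioning makes the units independent and leaves the law of the errors unchanged. Define
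\[
w_i=1_{D_i}P_iv_i,\qquad e_i=v_i-w_i,\qquad q_i=\frac{\|e_i\|^2}{T}=\frac{\|v_i\|^2-\|w_i\|^2}{T},\qquad \Sigma_*=\frac1n\sum_iEe_ie_i'.
\]

\begin{lemma}\label{lem:fit}
\begin{enumerate}
\item[(a)] $\|w_i\|_4^2\le L$ for all $i$, where $L\ge1$ is nonrandom and $L^3/T\to0$. Under Assumption \ref{a:moment}(ii), $L$ is a constant.
\item[(b)] With probability tending to one, $e_i=\hat v_i$ and $q_i\ge1/2$ for all $i$.
\item[(c)] $\|\Sigma_*-\Sigma\|=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Drop the index $i$, and let $\bar x_t=x_t1\{\sum_{s\le t}\|x_s\|^2\le KT\}$. The $\bar x_tv_t$ are martingale differences and $\sum_t\|\bar x_t\|^2\le KT$. On $D$ we have $\bar x_t=x_t$ for all $t$, so $\|w\|^2\le(K/T)\|\sum_t\bar x_tv_t\|^2$. Lemma \ref{lem:burk} gives
\[
E\|w\|^4\le CT^{-2}E\Big(\sum_t\|\bar x_t\|^2v_t^2\Big)^2 .
\]
Under Assumption \ref{a:moment}(i), the right side is at most $CE\max_tv_t^4\le C(\sum_tE|v_t|^{6+\epsilon})^{4/(6+\epsilon)}$, and we take $L=CT^{2/(6+\epsilon)}$. Under Assumption \ref{a:moment}(ii), the Cauchy--Schwarz inequality bounds it by $CT^{-1}\sum_tE\|\bar x_t\|^2\,Ev_t^4\le C$.

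(b) For $\lambda>0$ we have $E\exp(-\lambda v_{it}^2)\le1-\lambda+\kappa\lambda^2/2$. Markov's inequality, with $\lambda=1/(4\kappa)$ for the first term below, yields
\[
P(q_i<1/2)\le P(\|v_i\|^2\le3T/4)+P(\|w_i\|^2>T/4)\le \exp\Big(-\frac{T}{32\kappa}\Big)+\frac{16L^2}{T^2}=o(1/n).
\]
Now use a union bound and Assumption \ref{a:design}(ii).

(c) Let $p_i=P(D_i^c)$ and $p=\sum_ip_i$. Independence gives $P(\bigcap_iD_i)\le\exp(-p)$, so $p=o_p(1)$. Since $e_i=\hat v_i$ on $D_i$ and both vectors have norm at most $\|v_i\|$, the last bound in (\ref{basic}) gives
\[
\|\Sigma_*-\Sigma\|\le\frac2n\sum_iE\|v_i\|^21_{D_i^c}\le\frac2n\sum_i\big(Tp_i+\sqrt{\kappa Tp_i}\big)\le C(p+\sqrt p).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:clt}}
\begin{proof}
Let $S_j=\sum_{i\le j}B_i$ and
\[
U_j=\|S_j\|^2-\sum_{i\le j}\|B_i\|^2 .
\]
The $B_i$ are independent and centered, so $(U_j)$ is a martingale with differences $d_j=2\inn{B_j}{S_{j-1}}$, and $U_n=U$. For symmetric $M$ with zero diagonal, $E\inn{B_j}{M}^2=2\|M\|^2/T^2$. The conditional variance of $d_j$ is therefore $8\|S_{j-1}\|^2/T^2$. Since $E\|S_j\|^2\le j$, this gives $EU_j^2\le4c_T^2$.

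Next, $\|B_i\|^2=(\|v_i\|^2/T)^2-T^{-2}\sum_tv_{it}^4$, so $E|\|B_i\|^2-1|\le CT^{-1/2}$ by (\ref{basic}). The definition of $U_j$ now shows that $E|\|S_j\|^2-j|\le C\sqrt T$. Hence the conditional variances sum to
\[
\frac8{T^2}\sum_{j=1}^n(j-1)+O_p(T^{-1/2})\cvp4c^2 .
\]
Finally, Lemma \ref{lem:burk} and (\ref{basic}) give $E\|S_j\|^4\le Cn^2$ and then $\sum_jEd_j^4\le Cn^3/T^4\to0$. Lemma \ref{lem:mclt} applies.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:compare}}
\begin{proof}
Put
\[
Y_i=\frac{(e_ie_i')^\circ}{T},\qquad A_i=\frac{Y_i}{\max(q_i,1/2)} .
\]
On the event in Lemma \ref{lem:fit}(b), $A_i=\hat v_i\hat v_i'/\|\hat v_i\|^2-I/T$, so that $\inn{A_i}{A_j}=\hat\rho_{ij}^2-1/T$. Thus, with probability tending to one,
\begin{equation}\label{trace}
\tr(\hat R^2)=n+\frac{n(n-1)}T+\sum_{i\ne j}\inn{A_i}{A_j}.
\end{equation}

\noindent\textbf{(i) Two bounds for one unit.} We claim that, for every fixed matrix $M$,
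\begin{equation}\label{key}
\|A_i-B_i\|_2\le C\sqrt{L/T},\qquad \|\inn{A_i}{M}\|_2\le CL\|M\|/T .
\end{equation}
Drop the index $i$. With $\Delta=\operatorname{diag}(v_t^2-1)$,
\[
T(Y-B)=(\Delta-vw'-wv'+ww')^\circ .
\]
Writing $N=M^\circ$, we obtain
\begin{align*}
T\|Y-B\|&\le\|\Delta\|+2\|v\|\,\|w\|+\|w\|^2,\\
T|\inn{Y-B}{M}|&\le|\inn{\Delta}{N}|+(\|Nv\|+\|N'v\|)\|w\|+\|N\|\,\|w\|^2 .
\end{align*}
Here $E\|\Delta\|^2\le\kappa T$, $E\inn{\Delta}{N}^2\le\kappa\|N\|^2$ and $\|N\|\le\|M\|$. By the Cauchy--Schwarz inequality, (\ref{basic}) and Lemma \ref{lem:fit}(a), the right sides have $L^2$ norms at most $C\sqrt{LT}$ and $CL\|M\|$. This step needs no independence between $w$ and $v$. Together with (\ref{basic}), it proves (\ref{key}) with $Y$ in place of $A$.

To pass to $A$, let $\theta=\max(q,1/2)-1$. Then
\begin{equation}\label{theta}
Y-A=\theta A,\qquad \|\theta\|_2\le\|q-1\|_2\le\sqrt{\kappa/T}+L/T\le CT^{-1/2}.
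\end{equation}
Since $\|A\|\le1$ and $|\inn{A}{M}|\le2|\inn{Y}{M}|$, both bounds in (\ref{key}) follow.

\medskip
\noindent\textbf{(ii) The mean.} Let $a_i=EA_i$ and $a=\sum_ia_i$. Taking suprema over $\|M\|=1$, and using (\ref{key}), (\ref{theta}) and the Cauchy--Schwarz inequality, we get
\[
\|a_i\|\le CL/T,\qquad \|EY_i-a_i\|\le CLT^{-3/2}.
\]
Now $\sum_iEY_i=c_T\Sigma_*^\circ$, and $\|\Sigma_*^\circ-(\Sigma_*-I)\|=|\tr\Sigma_*-T|/\sqrt T\le L/\sqrt T$. With Lemma \ref{lem:fit}(c), this gives $\|a-c_T(\Sigma-I)\|=o_p(1)$. The intercept forces $\Sigma J=0$, so $J$ is orthogonal to $\Sigma-(I-J)$ and $\|\Sigma-I\|^2=1+\delta_T$. Therefore
\begin{equation}\label{mean}
\|a\|=c_T\sqrt{1+\delta_T}+o_p(1).
\end{equation}

\noindent\textbf{(iii) The fluctuation.} With $\tilde A_i=A_i-a_i$, we have the identity
\[
\sum_{i\ne j}\inn{A_i}{A_j}=U+\|a\|^2-\sum_i\|a_i\|^2+r_1+r_2,
\]
where
\[
r_1=2\sum_i\inn{\tilde A_i}{a-a_i},\qquad r_2=\sum_{i\ne j}\inn{\tilde A_i-B_i}{\tilde A_j+B_j}.
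\]
First, $\sum_i\|a_i\|^2\le CL^2/T\to0$. Centering does not increase second moments, so (\ref{key}) also holds for $\tilde A_i$. The terms of $r_1$ are independent and centered, whence
\[
Er_1^2\le C(L^2/T)(1+\|a\|)^2 .
\]
Two terms of $r_2$ are orthogonal unless they involve the same unordered pair of units, because otherwise some unit enters their product through a single centered factor. Conditioning on unit $i$ and applying (\ref{basic}) and (\ref{key}) to unit $j$, we find
\[
Er_2^2\le2\sum_{i\ne j}E\inn{\tilde A_i-B_i}{\tilde A_j+B_j}^2\le\frac{CL^2}{T^2}\sum_{i\ne j}E\|\tilde A_i-B_i\|^2\le\frac{CL^3}{T}\to0 .
\]
So $\sum_{i\ne j}\inn{A_i}{A_j}=U+\|a\|^2+o_p(1+\|a\|)$. The lemma follows from (\ref{trace}) and (\ref{mean}).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
Lemmas \ref{lem:clt} and \ref{lem:compare} and (\ref{rlm}) give the expansion with $\xi_T=U/(2c_T)$. In particular, $\delta_T\cvp0$ is sufficient.

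Conversely, let $RLM\cvd N(0,1)$. Then $(c/2+o_p(1))\delta_T=O_p(1)$, so $\delta_T=O_p(1)$ and $\xi_T+c_T\delta_T/2\cvd N(0,1)$. Hence
\[
E\{\arctan(\xi_T+c_T\delta_T/2)-\arctan\xi_T\}\to0 .
\]
The integrand is nonnegative, and for any $r>0$ it is bounded away from zero on $\{|\xi_T|\le r,\ \delta_T\ge1/r\}$. As $\xi_T$ is tight, $\delta_T\cvp0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:strict}}
\begin{proof}
Apply the Gram--Schmidt procedure to the rows of $X_i$ and scale them to length $\sqrt T$. This preserves $P_i$ and the intercept, and Assumptions \ref{a:moment}(ii) and \ref{a:design} then hold with $K=k$. Let $\bar P=n^{-1}\sum_iP_i$. Then $\Sigma=I-\bar P$ and $\bar PJ=J$, so $\delta_T=\|\bar P-J\|^2=\|\bar P\|^2-1\le k-1$. Apply Theorem \ref{thm:main}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:dynamic}}
\begin{proof}
If $k=1$ then $\delta_T=0$, so let $k\ge2$. We drop the index $i$; all bounds and limits are uniform in it. Assumption \ref{a:ned}(ii) makes $v_{it}$ independent of $\F_{it}$, so Assumption \ref{a:moment}(ii) holds. By Lemma \ref{lem:fit}(a) and (\ref{basic}), $g=w-Jv$ satisfies $\|g\|_4\le C$. Since $e=(I-J)v-g$,
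\[
\|Eee'-(I-J)\|\le\|Egg'\|+2\|Egv'\| .
\]
By Lemma \ref{lem:fit}(c) and Theorem \ref{thm:main}, it is enough to show that the right side tends to zero.

\medskip
\noindent\textbf{(i) Reduction to finite memory.} Let $\zeta_t=E(z_t\mid\eta_{t-1},\dots,\eta_{t-m})$, $Z=(z_1,\dots,z_T)$ and $Z_m=(\zeta_1,\dots,\zeta_T)$. Minkowski's inequality and Lemma \ref{lem:burk} give
\begin{equation}\label{ned}
\|Z\|_4+\|Zv\|_4\le C\sqrt T,\qquad \|Z-Z_m\|_4+\|(Z-Z_m)v\|_4\le C\nu_m\sqrt T .
\end{equation}
The $\zeta_t$ are centered and $m$-dependent with bounded fourth moments, so the time averages of $\zeta_t$ and $\zeta_t\zeta_t'$ have variances $O(m/T)$. Put $\Omega=T^{-1}EZZ'$ and $\tilde Z=Z(I-J)$. Letting $m$ grow and using (\ref{ned}), we obtain $T^{-1}\sum_tz_t\cvp0$ and $T^{-1}ZZ'-\Omega\cvp0$. Consequently
\[
T^{-1/2}\|\tilde Z-Z\|,\qquad T^{-1/2}\|(\tilde Z-Z)v\|,\qquad \|T^{-1}\tilde Z\tilde Z'-\Omega\|
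\]
all tend to zero in probability.

For each vector $b$ there is a scalar $b_0$ with $\tilde Z'b=X'(b_0,b')'$. So $\lambda_{\min}(\tilde Z\tilde Z')\ge\lambda_{\min}(XX')$, and $\lambda_{\min}(\Omega)\ge1/(2K)$ for large $T$. On $D$ we have $g=\tilde Z'(\tilde Z\tilde Z')^{-1}\tilde Zv$. It follows that $\|g-T^{-1}Z'\Omega^{-1}Zv\|\cvp0$. This difference is bounded in $L^2$, so it also tends to zero in $L^{4/3}$. By (\ref{ned}),
\begin{equation}\label{gh}
\|g-h\|_{4/3}\le o(1)+C\nu_m,\qquad\text{where } h=T^{-1}Z_m'\Omega^{-1}Z_mv .
\end{equation}
H\"older's inequality and (\ref{basic}) now give
\begin{equation}\label{last}
\|Egg'\|+\|Egv'\|\le C\|g-h\|_{4/3}+C\sup_{\|M\|=1}\|Mh\|_2+\|Ehv'\| .
\end{equation}

\noindent\textbf{(ii) The finite-memory terms.} Let $\|M\|=1$. Grouping dates by their residue modulo $m$ splits $MZ_m'$ into $m$ sums of independent centered terms. So $\|MZ_m'\|_4\le Cm$ by Lemma \ref{lem:burk}, and $\|Mh\|_2\le CmT^{-1/2}$.

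The $(t,s)$ entry of $Ehv'$ is $T^{-1}\sum_rE\{\zeta_t'\Omega^{-1}(\zeta_rv_r)v_s\}$, and each expectation is bounded by $C$. The factors $\zeta_t$, $\zeta_rv_r$ and $v_s$ are centered. They depend on the innovations dated in $[t-m,t-1]$, $[r-m,r]$ and $\{s\}$, respectively. The expectation vanishes if one of these sets misses both others, and so it vanishes unless $|r-t|\le m$ and $|s-t|\le2m$. Thus $Ehv'$ has $O(mT)$ nonzero entries, each $O(m/T)$, and $\|Ehv'\|^2\le Cm^3/T$.

Letting $T\to\infty$ and then $m\to\infty$ in (\ref{gh}) and (\ref{last}) finishes the proof.
\end{proof}

\end{document}
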